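\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\algo}{\mathrm{ALGO}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A One-Coordinate Analysis of FPL\\ for Adversarial Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Follow-the-Perturbed-Leader (FPL) in episodic Markov Decision Processes with adversarial rewards. For a known transition, Wang and Dong stated the regret bound $2H^2\sqrt{(1+\ln(SA))T}$. We give a short proof of this bound, for the same algorithm and with the same constant, by raising one coordinate of the noise. The proof avoids an invalid independence step in the original argument. The same lemma gives their $\tilde O(H^2S\sqrt{AT})$ bound for an unknown transition if the noise is redrawn in every episode. We show that this second bound fails with their redrawing schedule and learning rate.
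\end{abstract}

\section{Introduction}
In an adversarial Markov Decision Process (MDP), the dynamics stay fixed while the rewards change arbitrarily between episodes \citep{even2009}. We consider full information feedback, with $S$ states, $A$ actions, horizon $H$ and $T$ episodes.

Two standard methods for this problem are mirror descent over occupancy measures \citep{zimin2013,rosenberg2019} and Follow-the-Perturbed-Leader (FPL), which runs value iteration on noisy cumulative rewards \citep{even2009,neu2012}. The main theorem of \citet{wang2020} is that, for a known transition, the regret of FPL depends only logarithmically on $S$ and $A$. Theirs is the only argument for this theorem that we know. It compares the probabilities of whole trajectories under consecutive policies, and this comparison has a gap (see Section~\ref{sec:known}). The analysis of FPL for binary decision vectors \citep{neu2016} does not extend to stochastic transitions, as \citet{dai2022} point out.

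In this note we prove the theorem by counting the steps at which consecutive policies disagree. By linearity of expectation, the count can be done one noise coordinate at a time. Table~\ref{tab} lists the results.

The ingredients have earlier sources. The be-the-leader step, and the use of memorylessness in the experts problem, are from \citet{kalai2005}. Shifting one exponential coordinate and using monotonicity of the optimizer is the technique of \citet{agarwal2019} and \citet{suggala2020} in non-convex online learning. They pay a fixed amount per coordinate, so their bounds are polynomial in the dimension. Our observation is that in an MDP a shift of size $H$ is enough, and that each coordinate pays in proportion to its occupancy. The occupancies sum to $H$, so the dimension disappears.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
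Transition & Noise is drawn & Regret \\ \hline
Known & once & $2H^2\sqrt{(1+\ln(SA))T}$ (Theorem~\ref{thm:known}) \\ \hline
Unknown & every episode & $\tilde O(H^2S\sqrt{AT})$ (Theorem~\ref{thm:unknown}) \\ \hline
Unknown & every epoch & can be $\Omega(A\cdot H^2S\sqrt{AT})$ (Proposition~\ref{prop}) \\ \hline
\end{tabular}
\caption{Results proved here, with the learning rates of \citet{wang2020}.}
\label{tab}
\end{table}

\section{Preliminaries}
\textbf{Markov Decision Process}\quad
The state space is $\mathcal S$, the action space is $\mathcal A$, and the transition function is $p(\cdot|s,a)$. An episode starts at a fixed state $s_1$ and has $H$ steps. A policy is a map $\pi:\mathcal S\times[H]\to\mathcal A$. Reward vectors are indexed by the triples $x=(s,a,h)$ in $\X=\mathcal S\times\mathcal A\times[H]$. The occupancy $\mu^\pi(x)$ is the probability that, at step $h$, policy $\pi$ is in state $s$ and plays $a$. It has total mass one at each step. The value of $\pi$ under $g\in\R^\X$ is $V^\pi(g)=\ip{\mu^\pi}{g}$.

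\medskip\noindent\textbf{Adversarial MDP}\quad
The adversary fixes $r_1,\dots,r_T\in[0,1]^\X$ in advance. In episode $t$ the agent plays a policy $\pi_t$ and then sees $r_t$. With $r_{i:j}=r_i+\dots+r_j$, put
\[
\opt=\max_\pi V^\pi(r_{1:T}),\qquad \algo=\E\sum_{t=1}^TV^{\pi_t}(r_t),\qquad \Reg(T)=\opt-\algo .
\]

\noindent\textbf{Notations}\quad
A \emph{noise vector} in $\R^\X$ has independent exponential coordinates of mean $1/\eta$. The unit vector at $x$ is $e_x$. Let $Q_g(s,a,h)$ be the largest expected $g$-reward from step $h$ onward, starting with action $a$ in state $s$. Value iteration returns the optimal policy $\pi_g(s,h)=\arg\max_aQ_g(s,a,h)$, whose occupancy we call $\mu_g$. Ties are broken by a fixed order on actions. In the algorithms they have probability zero.

Adding $r\in[0,1]^\X$ to $g$ adds between $0$ and $H$ to the reward of every trajectory, so
\begin{equation}\label{eq:Q}
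Q_g\le Q_{g+r}\le Q_g+H .
\end{equation}

\section{FPL for Known Transition}\label{sec:known}
Algorithm~\ref{alg:fpl} is the algorithm analyzed by \citet{wang2020}.

\begin{algorithm}[htb]
\caption{FPL \citep{even2009}}\label{alg:fpl}
\begin{algorithmic}
\STATE Draw a noise vector $r_0$
\FOR{$t=1,\dots,T$}
\STATE Play $\pi_t=\pi_g$ for $g=r_{0:t-1}$, and observe $r_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:known}
For every $\eta>0$, Algorithm~\ref{alg:fpl} satisfies
\[
\Reg(T)\le \eta H^3T+\frac{H(1+\ln(SA))}{\eta}.
\]
For $\eta=\sqrt{(1+\ln(SA))/(H^2T)}$ the bound equals $2H^2\sqrt{(1+\ln(SA))T}$.
\end{theorem}

The proof uses two lemmas. The first is the usual be-the-leader bound.

\begin{lemma}\label{lem:btl}
$\E\sum_{t=1}^TV^{\pi_{t+1}}(r_t)\ge\opt-H(1+\ln(SA))/\eta$.
\end{lemma}
\begin{proof}
Let $F(g)=\max_\pi V^\pi(g)$. As $\pi_{t+1}$ is optimal for $r_{0:t}$, we have $V^{\pi_{t+1}}(r_t)\ge F(r_{0:t})-F(r_{0:t-1})$. The right sides sum to $F(r_{0:T})-F(r_0)\ge\opt-F(r_0)$. Finally,
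\[
\E F(r_0)\le\sum_{h=1}^H\E\max_{s,a}r_0(s,a,h)\le H\int_0^\infty\min\{1,SAe^{-\eta y}\}\,dy=\frac{H(1+\ln(SA))}{\eta}.\qedhere
\]
\end{proof}

The second says that consecutive policies seldom disagree.

\begin{lemma}\label{lem:stable}
Let $g$ be a fixed vector plus a noise vector, and fix $r\in[0,1]^\X$. Along a trajectory of $\pi_{g+r}$, the expected number of steps at which $\pi_g$ would act differently is at most $\eta H^2$. Consequently,
\[
\E V^{\pi_{g+r}}(r)\le \E V^{\pi_g}(r)+\eta H^3 .
\]
\end{lemma}
\begin{proof}
Fix $x=(s,a,h)$. Put $f_x(g)=\mu_{g+r}(x)\,\mathbb I[\pi_g(s,h)=a]$ and $g'=g+He_x$. We claim that
\begin{equation}\label{eq:shift}
f_x(g')\ge\mu_{g+r}(x).
\end{equation}
We may assume that $\pi_{g+r}(s,h)=a$, since otherwise the right side is zero. Passing from $g$ to $g'$ adds $H$ to the $Q$-value of $a$ at $(s,h)$ and leaves the other actions there unchanged. By \eqref{eq:Q}, action $a$ is then worth at least as much as under $g+r$, and every other action at most as much. Hence $\pi_{g'}(s,h)=a$. Next, let $d=\mu_{g'+r}-\mu_{g+r}$. Optimality gives $\ip{d}{g'+r}\ge0\ge\ip{d}{g+r}$, and subtracting gives $d(x)\ge0$. This proves \eqref{eq:shift}.

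The noise at $x$ exceeds $H$ with probability $e^{-\eta H}$. Conditioned on this event, $g$ has the law of $g'$, by memorylessness. Since $f_x\ge0$,
\[
\E f_x(g)\ge e^{-\eta H}\,\E f_x(g')\ge(1-\eta H)\,\E\mu_{g+r}(x).
\]
Sum over $x$. The left side becomes the expected number of steps at which the policies agree, and the right side becomes $H-\eta H^2$. This is the first assertion.

For the second, run both policies with the same transitions until they first disagree. They ever disagree with probability at most $\eta H^2$, and in that case their total rewards differ by at most $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Apply Lemma~\ref{lem:stable} with $g=r_{0:t-1}$ and $r=r_t$, sum over $t$, and use Lemma~\ref{lem:btl}.
\end{proof}

For comparison, \citet{wang2020} express each probability $\Pr[\pi_t(s,h)=a]$ through the exponential distribution function and bound its ratio to $\Pr[\pi_{t+1}(s,h)=a]$. They then multiply these ratios along a trajectory and sum over trajectories. The multiplication treats the actions at different steps as independent, but an early action depends on the later noise.

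For example, let $H=A=2$, let the two initial actions lead to distinct states $u$ and $v$, and let the past rewards at $u$ be $(c,0)$ with $c>0$. The value of $u$ is $\max\{c+z_1,z_2\}$, where $z_1,z_2$ are its noise variables. Given that the second action wins at $u$, this value has the law of $c+\max\{z_1,z_2\}$, so moving to $u$ becomes strictly more likely. Lemma~\ref{lem:stable} adds over steps and needs no independence between them. Its final coupling is standard \citep{kearns2002,ross2010}.

As with the original statement, the bound is a factor $H$ above the optimal rate, which mirror descent attains \citep{zimin2013}.

\section{FPL for Unknown Transition}
For unknown $p$, the FPOP algorithm of \citet{neu2012} optimizes over both the policy and a confidence set of transitions, as in \citet{jaksch2010}. Assume $T\ge2$. Let $N_t(s,a)$ count the visits to $(s,a)$ before episode $t$, and let $\bar P_t(\cdot|s,a)$ be the empirical next-state distribution (zero if there are no visits). Put
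\[
\iota=\ln(SAHT^2),\qquad b_t(s,a)=\sqrt{\frac{2S\iota}{\max\{1,N_t(s,a)\}}},
\]
and let $B_t(s,a)$ be the set of distributions within $\ell_1$-distance $b_t(s,a)$ of $\bar P_t(\cdot|s,a)$. These are the radii used by \citet{wang2020}.

Given nonempty polytopes $C(s,a)$ of distributions, a \emph{model} $P$ chooses $P(\cdot|s,a,h)\in C(s,a)$ for every triple. Write $W(g,\pi,P)$ for the value of $\pi$ in this model. Extended value iteration computes
\[
Q_g(s,a,h)=g(s,a,h)+\max_{q\in C(s,a)}\sum_{s'}q(s')\max_{a'}Q_g(s',a',h+1),\qquad Q_g(\cdot,\cdot,H+1)=0 .
\]
With ties broken by fixed orders on actions and vertices, it returns a pair $(\pi_g,P_g)$ that maximizes $W(g,\cdot,\cdot)$.

\begin{algorithm}[htb]
\caption{FPOP \citep{neu2012}, with fresh noise in every episode}\label{alg:fpop}
\begin{algorithmic}
\STATE Set $\tau=1$, and let every $C(s,a)$ be the set of all distributions on $\mathcal S$
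\FOR{$t=1,\dots,T$}
\IF{$N_t(s,a)-N_\tau(s,a)\ge\max\{1,N_\tau(s,a)\}$ for some $(s,a)$}
\STATE Start a new epoch: set $\tau=t$
\STATE Replace each $C(s,a)$ by $C(s,a)\cap B_t(s,a)$, unless this is empty
\ENDIF
\STATE Draw a new noise vector $z_t$
\STATE Play $\pi_t=\pi_g$ for $g=z_t+r_{1:t-1}$, and observe the trajectory and $r_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We use the same two intermediate values as \citet{wang2020}. Let $(\hat\pi_t,\hat P_t)$ be the pair returned for $z_t+r_{1:t}$ with the sets of episode $t$, and put
\[
\hat v_t=W(r_t,\hat\pi_t,\hat P_t),\qquad \bar v_t=W(r_t,\pi_t,\hat P_t).
\]
The next two lemmas are routine, and are proved in the appendix.

\begin{lemma}\label{lem:btl2}
$\E\sum_{t=1}^T\hat v_t\ge\opt-H(1+\ln(SA))/\eta-2H$.
\end{lemma}

\begin{lemma}\label{lem:ucrl}
$\E\sum_{t=1}^T\bar v_t\le\algo+4H^{3/2}S\sqrt{AT\iota}+H^2SA+2H$.
\end{lemma}

Lemma~\ref{lem:stable} connects them.

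\begin{theorem}\label{thm:unknown}
For every $\eta>0$, Algorithm~\ref{alg:fpop} satisfies
\[
\Reg(T)\le\eta H^3T+\frac{H(1+\ln(SA))}{\eta}+4H^{3/2}S\sqrt{AT\iota}+H^2SA+4H .
\]
With $\eta$ as in Theorem~\ref{thm:known}, or with $\eta=\sqrt{SA/(H^2T)}$, the regret is $\tilde O(H^2S\sqrt{AT})$.
\end{theorem}
\begin{proof}
Condition on the history before episode $t$. The sets $C(s,a)$ are then fixed, and $z_t$ is a noise vector. Let $\mu_g$ now be the occupancy of $\pi_g$ in the model $P_g$. The facts used to prove \eqref{eq:shift} remain true. Inequality \eqref{eq:Q} holds, raising $g(s,a,h)$ raises only the $Q$-value of $a$ among those at $(s,h)$, and $\mu_g$ maximizes $\ip{\mu}{g}$ over a set that does not depend on $g$. So the proof of Lemma~\ref{lem:stable} applies, with both policies run in the model $\hat P_t$, and gives $\E\hat v_t\le\E\bar v_t+\eta H^3$. Sum over $t$ and use Lemmas~\ref{lem:btl2} and~\ref{lem:ucrl}.

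For the last assertion, $H^2SA\le H^2S\sqrt{AT}$ if $T\ge A$. Otherwise $\Reg(T)\le HT\le H\sqrt{AT}$.
\end{proof}

Theorem~\ref{thm:unknown} is not literally Theorem~2 of \citet{wang2020}, where the noise is redrawn only when an epoch starts. In that version, the survival of an epoch carries information about its noise, which is therefore no longer exponential given the history. Reading their epoch test as the usual doubling rule above, we show that this makes a real difference.

\begin{proposition}\label{prop}
Modify Algorithm~\ref{alg:fpop} to draw noise only at the start of each epoch, and take $\eta=\sqrt{SA/(H^2T)}$ as in \citet{wang2020}. For all large $A$ there is an instance with $S=4$, $H=2$ and $T=A^7$ on which $\Reg(T)=\Omega(A^5)$, whereas $H^2S\sqrt{AT}=16A^4$.
\end{proposition}

Neither theorem relies on this proposition, and we make no claim about the per-epoch version with other learning rates. Algorithms other than FPL now achieve a better dependence on $S$ than Theorem~\ref{thm:unknown}; see \citet{li2026}.

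\appendix

\section{A Basic Fact}
The appendices concern only the unknown transition. Let $G_t$ be the event that $p(\cdot|s,a)\in B_j(s,a)$ for all $(s,a)$ and all $j\le t$. It is determined before episode $t$. On $G_t$, the sets used in episode $t$ satisfy $p(\cdot|s,a)\in C(s,a)\subseteq B_\tau(s,a)$.

\begin{fact}\label{fact}
$\Pr[G_t]\ge1-2/T$ for every $t\le T$.
\end{fact}
\begin{proof}
The empirical distribution $\bar q$ of $n$ independent samples from a distribution $q$ on $S$ points satisfies $\Pr[\|\bar q-q\|_1\ge y]\le2^Se^{-ny^2/2}$ \citep{weissman2003}. For $y=\sqrt{2S\iota/n}$ this is $(2e^{-\iota})^S\le2/(SAHT^2)$. Apply it to the first $n$ transitions out of $(s,a)$, and take a union bound over $(s,a)$ and $1\le n\le HT$. For an unvisited pair, the ball contains every distribution.
\end{proof}

\section{Proof of Lemma~\ref{lem:btl2}}
We telescope over nested confidence sets, as \citet{dai2022} also do. Let $F_t(g)$ be the maximum of $W(g,\pi,P)$ over policies and the models allowed in episode $t$. Then
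\[
\hat v_t\ge F_t(z_t+r_{1:t})-F_t(z_t+r_{1:t-1}).
\]
Since $z_t$ is independent of $F_t$, the expectation of the right side is unchanged if $z_t$ is replaced by one noise vector $z$ independent of the whole run. The sets shrink, so $F_t\ge F_{t+1}$, and summing gives
\[
\E\sum_{t=1}^T\hat v_t\ge\E F_T(z+r_{1:T})-\E F_1(z).
\]
The quantity $F_T(z+r_{1:T})$ is nonnegative, and is at least $\opt$ on $G_T$. By Fact~\ref{fact} and $\opt\le HT$, its expectation is at least $\opt-2H$. Also $\E F_1(z)\le H(1+\ln(SA))/\eta$, exactly as in Lemma~\ref{lem:btl}. \qed

\section{Proof of Lemma~\ref{lem:ucrl}}
This is the counting argument of \citet{jaksch2010}. The epoch rule ensures $b_\tau\le\sqrt2\,b_t$ when episode $t$ is played. So on $G_t$, the total variation distance between $\hat P_t(\cdot|s,a,h)$ and $p(\cdot|s,a)$ is at most
\[
\beta_t(s,a)=\min\{1,\sqrt2\,b_t(s,a)\}.
\]
Condition on the history and on $z_t$. Couple the actual trajectory $(s^t_h,a^t_h)_{h\le H}$ with a run of $\pi_t$ in $\hat P_t$, using maximal couplings until they separate. On $G_t$, they separate with probability at most the conditional expectation of $\sum_h\beta_t(s^t_h,a^t_h)$. Total rewards lie in $[0,H]$, so Fact~\ref{fact} gives
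\[
\E\sum_{t=1}^T\bar v_t-\algo\le2H+H\,\E\sum_{t,h}\beta_t(s^t_h,a^t_h).
\]
If the $j$-th visit to $(s,a)$ occurs in episode $t$, then $N_t(s,a)\ge j-H$. Bound the first $H$ visits to each pair by one. By Cauchy--Schwarz and $\sum_{s,a}N_{T+1}(s,a)=HT$,
\[
\sum_{t,h}\beta_t(s^t_h,a^t_h)\le HSA+\sum_{s,a}\sum_{n=1}^{N_{T+1}(s,a)}\sqrt{\frac{4S\iota}{n}}\le HSA+4S\sqrt{AHT\iota}.
\]
The two displays prove the lemma. \qed

\section{Proof of Proposition~\ref{prop}}
The rewards will force the algorithm to redraw until two actions have almost equal noise, and will then exploit the near tie. Asymptotics are as $A\to\infty$. Here $\eta=A^{-3}$. Put
\[
L=\lceil20A^3\ln A\rceil,\qquad\varepsilon=\frac1{30L},\qquad M=\lceil20\varepsilon^{-1}\ln A\rceil .
\]
Every run has $O(A\log A)$ epochs, because a pair ends an epoch only by being visited for the first time or by doubling its count.

\medskip\noindent\textbf{The instance.}
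The states are $s_1,u_1,u_2,o$. In each episode an independent coin shows heads with probability $\varepsilon$. On heads, action $i\in\{1,2\}$ at $s_1$ leads to $u_i$. All other transitions lead to $o$.

Let $r_t=\frac12+c_t-c_{t-1}$, where the \emph{scores} $c_t(x)$ start at zero and move by at most $\frac12$ per episode. The constant $\frac12$ affects neither decisions nor regret, so we subtract it. The algorithm then plans with scores plus noise. Action $1$ always has score zero everywhere, so $\opt\ge0$. Write $\theta$ for the score of $(s_1,2,1)$. The scores follow the schedule below, with each move made at full speed.
\begin{enumerate}
\item \emph{Warm-up.} In the first $10L$ episodes, lower the scores of all actions other than $1$ to $-5L$. Wait $\lfloor0.4T\rfloor$ episodes, raise $\theta$ to $5L$, wait another $\lfloor0.4T\rfloor$ episodes, and lower $\theta$ to $\frac14$.
\item \emph{Tests $k=2,\dots,A$.} With $\theta=\frac14$, raise the score of $(u_1,k,2)$ to $2L$, hold it for $M$ episodes, and return it to $-5L$. With $\theta=-\frac14$, do the same for $(u_2,k,2)$. Return $\theta$ to $\frac14$.
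\item \emph{Alternation.} In the remaining episodes, $\theta$ alternates between $\frac14$ and $-\frac14$. There are at least $T/6$ of them.
\end{enumerate}

\noindent\textbf{Typical runs.}
Call a run \emph{typical} if all of the following hold:
\begin{itemize}
\item $G_T$ occurs, and all noise coordinates are at most $L$;
\item every hold of length $M$ contains a head;
\item each of the two long waits contains between $0.3\varepsilon T$ and $0.5\varepsilon T$ heads;
\item fewer than $0.3\varepsilon T$ heads occur after the warm-up.
\end{itemize}
Fact~\ref{fact} holds for any way of choosing policies. Together with union and Chernoff bounds, it shows that a run is typical with probability $1-O(A^{-7})$.

In a typical run, the planning values of all states at step $2$ lie in $[0,3L]$. Hence an action of score $-5L$ is never chosen. Action $2$ is chosen at $s_1$ when $\theta=5L$, and an action of score $2L$ at $u_i$ is chosen whenever $u_i$ is reached. The warm-up therefore visits each of the five pairs
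\[
(s_1,1),\quad(s_1,2),\quad(o,1),\quad(u_1,1),\quad(u_2,1)
\]
more often than the rest of the run does. None of them can end an epoch that starts after the warm-up.

For the current noise vector $z$, let $D=z(s_1,2,1)-z(s_1,1,1)$. After the warm-up of a typical run,
\[
Q(s_1,2,1)-Q(s_1,1,1)=\theta+D+\xi,\qquad|\xi|\le3L\varepsilon+O\bigl(L\sqrt{\iota/T}\bigr)=\tfrac1{10}+o(1)<\tfrac18 .
\]
The first error term comes from the true transitions. The second comes from optimism, as both actions have been played at least $T/3$ times. Call a draw \emph{balanced} if $|D|\le\frac18$ and \emph{lopsided} if $|D|>1$. After the warm-up, a balanced draw plays action $2$ at $s_1$ when $\theta=\frac14$ and action $1$ when $\theta=-\frac14$. A lopsided draw plays the same action at $s_1$ throughout.

\medskip\noindent\textbf{Reaching a balanced draw.}
A fresh draw has $\Pr[|D|>y]=e^{-\eta y}$. Let $E_1$ be the event that the first $10L$ coins show tails and all draws used in the warm-up are lopsided. Then $\Pr[E_1]\ge\frac23-O(\eta A\log A)\ge\frac12$.

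Sample in advance the independent sequence of draws for epochs that start after the warm-up. Let $E_2$ be the event that its first member that is not lopsided is balanced and is among the first $A-1$. This event is independent of $E_1$, and
\[
\Pr[E_2]=\sum_{j=0}^{A-2}e^{-\eta j}\bigl(1-e^{-\eta/8}\bigr)=\Omega(A^{-2}).
\]
So the event $E$ that the run is typical and $E_1,E_2$ both occur has probability $\Omega(A^{-2})$.

On $E$, the pairs $(u_i,k)$ are unvisited before test $k$. A lopsided draw in force at the start of this test is replaced by its end. Indeed, as long as the draw survives it keeps choosing the same action $i$. It then reaches $u_i$ during the corresponding hold and plays $k$, and the first visit to $(u_i,k)$ ends the epoch.

A balanced draw avoids $u_i$ whenever a test score there is above $-5L$. It visits only the five pairs listed above, so it is never replaced. Thus, on $E$, the $A-1$ tests lead to a balanced draw that stays in force throughout the alternation.

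\medskip\noindent\textbf{The regret.}
Before the alternation, the scores move in only $O(AL)$ episodes, so the algorithm earns at most $O(AL)$. During the alternation, action $2$ at $s_1$ earns $\frac12$ when the current score is $\theta=-\frac14$, and earns $-\frac12$ when it is $\theta=\frac14$. All other rewards are zero.

Within an epoch of this phase only $\theta$ changes. So in every run, if action $2$ is chosen at $\theta=-\frac14$, it is also chosen at $\theta=\frac14$ in the same epoch. The alternation therefore earns at most $\frac12$ per epoch, or $O(A\log A)$ in total. On $E$ it loses $\frac12$ every two episodes. Hence
\[
\Reg(T)\ge\Pr[E]\cdot\Omega(T)-O(AL)=\Omega(A^5)-O(A^4\log A)=\Omega(A^5),
\]
as claimed. \qed

\end{document}
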